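# How Many Categories Are Optimal Ex Post? A 7/12 Law for Convex Categories in the Linear Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

In Mohlin's model of categorization a subject predicts by category averages, and a categorization is ex post optimal if it minimizes expected prediction error given her data base. This paper finds the growth exponent of the ex post optimal number of categories in the linear regression model with a uniform regressor and normal errors, when categories are intervals of unrestricted relative size. With $n$ observations the number is $n^{7/12+o(1)}$, with probability tending to one. The usual trade-off between homogeneity and sample size gives only $n^{1/3}$. If each category costs $n^{-\theta}$, the exponent is $(1+\theta)/6$ for $1<\theta<4/3$ and $7/12$ for $\theta>4/3$. It therefore jumps from $7/18$ to $7/12$ at a critical cost.

*Keywords:* Categorization; Prediction; Ex post optimality; Regressogram; Random walk.

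*JEL codes:* C14, D83.

## 1 Introduction

Anyone who predicts from category averages has to settle how finely to classify. Narrow categories group objects that are alike, while broad categories supply many observations for each average. Mohlin (2011) builds a theory of the optimal number of categories on this trade-off. He distinguishes categorizations that are optimal *ex ante*, before any data are seen, from those that are optimal *ex post*, given the data base in hand. His ex post results (Propositions 6–9) compare a given categorization with a refinement, and they parallel his ex ante results. They do not say how many categories an ex post optimum has.

I answer this question, up to a factor $n^{o(1)}$, in the setting of his Proposition 9. The observed attribute is uniformly distributed, the predicted attribute is linear in it with normal errors, and categories are intervals. I make one change. Mohlin requires the probabilities of any two categories to lie within a fixed ratio. I drop this requirement, so that relative sizes are also determined by prediction error.

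Ex ante, $n$ observations call for a number of categories of order $n^{1/3}$. The main result is that the ex post optimal number is $n^{7/12+o(1)}$. In particular, the parallel between the two notions of optimality cannot be strengthened to an agreement of growth rates. The lower bound also applies to near-optimal categorizations: with at most $n^{7/12-\varepsilon}$ intervals, the error in excess of the noise variance is at least $1+n^{-1/12-\varepsilon}$ times its minimum.

Two forces that are absent ex ante lie behind the result. First, a category can be split at a point where the sampling errors on the two sides happen to agree. This improves homogeneity at almost no loss of precision. Second, an observation that pulls an average in the wrong direction can be set aside in a tiny category of its own. A cost per category separates the two forces. As the cost falls, the exponent rises continuously from $1/3$ to $7/18$, and then jumps to $7/12$.

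Section 2 sets up the model and Section 3 states the results. Section 4 interprets them, Section 5 describes earlier work, and Section 6 concludes. The proofs are collected in the appendix, Section 7.

## 2 Model

### 2.1 Subject and Objects

The subject has a data base $v^n$ of $n$ independent objects $(x,y)$, where
$$y=\alpha+\beta x+\sigma z,\qquad \beta,\sigma>0 .$$
Here $x$ is uniform on $[0,1]$, and $z$ is standard normal and independent of $x$. Put
$$M=(\sigma n/\beta)^{2/3}.$$
The parameters may depend on $n$. I assume throughout that $n^{\delta}\le M\le n^{1-\delta}$ for some fixed $\delta>0$. This holds for large $n$ if $\beta$ and $\sigma$ are fixed.

### 2.2 Categories and Prediction

A *categorization* $C$ is a partition of $[0,1]$ into intervals, each containing at least one observed $x$. Intervals may be open, closed, half-open or single points. The number of categories is $|C|$. The prediction for a new object is the average observed $y$ in its category.

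### 2.3 Prediction Error and Optimality

Let $EPE(C,v^n)$ be the expected squared prediction error for a new object, conditional on $v^n$. Normalize the avoidable part of the error as
$$\Lambda(C)=\frac{n}{\sigma^2}\left(EPE(C,v^n)-\sigma^2\right).$$

**Definition 1** *For $\kappa\ge0$, a categorization is **$\kappa$-optimal** if it minimizes $\Lambda(C)+\kappa|C|$. It is **ex post optimal** if it is $0$-optimal.*

A minimizer exists. There are finitely many ways to group the ordered observations, and for each grouping $\Lambda$ is continuous in the boundaries, which range over closed gaps between observations.

## 3 Results

### 3.1 Preliminary Results

Measure positions by $u=nx\in[0,n]$. Consider an interval $I$ of length $\ell$ that contains $m\ge1$ observations. Let $S$ be the sum of their errors $z$, let $\bar z=S/m$, and let $\bar u$ be their average position. Define
$$e=\bar z+\frac{\bar u-\operatorname{mid}(I)}{M^{3/2}},\qquad w=\ell e,\qquad \Lambda(I)=\ell e^2+\frac{\ell^3}{12M^3}.$$
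Thus $\sigma e$ is the error in the estimated category mean.

**Lemma 1** ***(a)*** *$\Lambda(C)=\sum_{I\in C}\Lambda(I)$.* ***(b)*** *Suppose an interval $R$, with values $\ell,e,w$, is subdivided into intervals $I_1,\dots,I_J$ that all contain observations. Then*
$$\sum_i\Lambda(I_i)-\Lambda(R)=F-2eD-G,\tag{1}$$
*where*
$$F=\sum_i\ell_i(e_i-e)^2,\qquad D=w-\sum_iw_i,\qquad G=\frac{\ell^3-\sum_i\ell_i^3}{12M^3}.$$

The terms $F\ge0$ and $G\ge0$ are the loss of precision and the gain in homogeneity. The term $D$ arises because a category's length need not match its number of observations.

For comparison, $k$ equal intervals fixed in advance give $\Lambda\approx k+n^3/(12k^2M^3)$. This classical calculation yields about $n/(6^{1/3}M)$ categories. So $M$ is the order of the ex ante number of observations per category.

### 3.2 Ex Post Optimal Categorizations

**Proposition 1** *Suppose $\kappa=0$, or more generally $\kappa\sqrt M\to0$. For every $\varepsilon>0$, with probability tending to one, every $\kappa$-optimal categorization $C$ has the following properties.*

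***(a)*** *$nM^{-5/8-\varepsilon}\le|C|\le nM^{-5/8+\varepsilon}$.*

***(b)*** *At least $nM^{-5/8-\varepsilon}$ categories each have probability below $M^{-1/4}/n$.*

***(c)*** *Some set of at most $nM^{-1+\varepsilon}$ categories has total probability at least $1-\varepsilon$.*

The average category therefore holds $M^{5/8+o(1)}$ observations. In terms of the primitives, the ex post and ex ante numbers are
$$n^{7/12+o(1)}(\beta/\sigma)^{5/12}\qquad\text{and}\qquad n^{1/3+o(1)}(\beta/\sigma)^{2/3}.$$

The lower bound is not confined to exact minimizers.

**Corollary 1** *For every $\varepsilon>0$, with probability tending to one, every categorization with $|C|\le nM^{-5/8-\varepsilon}$ satisfies*
$$\Lambda(C)\ge\left(1+M^{-1/8-\varepsilon}\right)\min_{C'}\Lambda(C').$$

### 3.3 Costly Categories

Proposition 1 covers costs below $M^{-1/2}$. Above that level the optimum looks different.

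**Proposition 2** *Suppose $\kappa=M^{-a+o(1)}$ with $0<a<1/2$. For every $\varepsilon>0$, with probability tending to one, every $\kappa$-optimal categorization $C$ has the following properties.*

***(a)*** *$nM^{-1+a/6-\varepsilon}\le|C|\le nM^{-1+a/6+\varepsilon}$.*

***(b)*** *Every category has probability at least $M^{1-a-\varepsilon}/n$.*

**Corollary 2** *Fix $\beta$ and $\sigma$, and let $C$ minimize $EPE(C,v^n)+n^{-\theta}|C|$. Then, in probability,*
$$\frac{\log|C|}{\log n}\to\begin{cases}(1+\theta)/6&\text{if }1<\theta<4/3,\\[2pt] 7/12&\text{if }\theta>4/3.\end{cases}$$

## 4 Discussion

### 4.1 Where the Exponents Come From

The following account is heuristic and is not used in the proofs. The cumulated errors form a random walk. A categorization corresponds to a polygon inscribed in this walk, and $e$ is roughly the slope of a side. Splitting a side where the walk crosses it costs almost no precision. Over a stretch of length $M$ there are about $(M/r)^{1/2}$ crossings at mutual distance at least $r$. A split at scale $r$ gains $(r/M)^3$ in homogeneity. Equating this gain with $\kappa$ gives $\kappa^{-1/6}$ categories per stretch, as in Proposition 2.

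Setting one observation aside changes $D$ by about one. Since $|e|$ is about $M^{-1/2}$, this gains about $M^{-1/2}$, which is the critical cost. It also requires a boundary at that observation. In about $r$ steps the walk comes back to within $r^{-1/2}$ of a given side, and the mismatch adds about $r^{-2}$ to $F$. Gain and loss balance at $r=M^{1/4}$. This gives $M^{3/8}$ categories per stretch, as in Proposition 1.

### 4.2 Rules and Exceptions

By Proposition 1, relatively few broad categories handle almost all future objects, while a far larger number of tiny categories hold past objects and are almost never used. This is reminiscent of the rule-plus-exception model of Nosofsky et al. (1994). Here the role of an exception is to keep a misleading case out of an average.

Parts (b) and (c) also show that any fixed bound on the relative size of categories eventually excludes the optimum studied here, however weak the bound is.

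### 4.3 Scope

Ex post optimality is evaluated with the true distribution, so it is a benchmark and not a procedure available to the subject. The results concern the fine structure of this benchmark, and the relative gain guaranteed by Corollary 1 tends to zero. I do not treat non-linear regressions, non-normal errors or the transition at the critical cost itself, and I do not identify the factors $n^{o(1)}$.

## 5 Related Literature

The model and the notion of ex post optimality come from Mohlin (2011), and Lemma 1(a) is a special case of his Lemma 1. The published version, Mohlin (2014), characterizes optimal category sizes through a bias-variance trade-off. Fryer and Jackson (2008) categorize a given data base into an exogenous number of categories. Al-Najjar and Pai (2014) explain coarse rules by a concern about overfitting. Gärdenfors (2000) argues for the convexity of categories.

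In statistics, prediction by category averages is Tukey's (1961) regressogram. The cube-root rule for histogram bins is due to Scott (1979) and Freedman and Diaconis (1981). Minimizers of realized loss are standard benchmarks: see Hall and Marron (1987) for bandwidths, and Arlot and Massart (2009) for collections of polynomially many partitions. Isotonic regression selects a partition from the data and has $O(n^{1/3})$ pieces in expectation (Meyer and Woodroofe (2000)). I know of no earlier determination of the number of cells in the partition that minimizes realized loss among all interval partitions.

Lemma 2 below, and its proof by scaled local times, are adapted from Angel et al. (2017) and Angel et al. (2018), who bound the size of sets on which a random path is monotone or has bounded variation. Lifshits and Setterqvist (2015) study a related variational problem, the least energy of a function that stays in a tube around a Brownian path. The Cantor-type construction in Lemma 6 and the last-exit argument in Lemma 8 are standard devices.

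## 6 Conclusion

In the linear model with convex categories of unrestricted size, ex ante and ex post optimality prescribe numbers of categories that differ by a power of the sample size. The ex post exponent is $7/12$, and it falls discontinuously when the cost of a category passes $n^{-4/3}$. Whether the same exponents hold for other smooth regression functions and continuous error distributions remains open.

## 7 Appendix

### 7.1 Preliminaries

**Proof of Lemma 1.** At position $u\in I$ the prediction minus the conditional mean equals $\sigma\left(e-(u-\operatorname{mid}(I))/M^{3/2}\right)$. Squaring and integrating gives (a). For (b), note that
$$\sum\ell_ie_i^2=F+2e\sum w_i-\ell e^2=\ell e^2+F-2eD.\qquad\blacksquare$$

**Conventions.** Let the positions form a Poisson process of rate one, with independent standard normal marks $z$. Conditioning on exactly $n$ points in $[0,n]$ recovers the model, and this event has probability of order $n^{-1/2}$. It therefore suffices to prove each claim with probability $1-O(1/n)$, abbreviated *w.h.p.* Let $Z(t)$ be the sum of the marks in $[0,t]$. It has stationary independent increments, and $r\mapsto Z(rL)/\sqrt L$ converges to Brownian motion as $L\to\infty$, by Donsker's theorem.

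Write $A\prec B$, or $A=O_\prec(B)$, if for every fixed $\eta>0$, w.h.p., $|A|\le M^\eta B$ simultaneously for all the intervals and categorizations concerned. The letter $c$ denotes positive constants that do not depend on $n$. I refer to the hypotheses of Propositions 1 and 2 as *low cost* and *high cost*.

I use the following form of Chernoff's inequality, called the *trials bound*. Suppose trials are made successively and each succeeds with conditional probability at least $\pi$. Then the probability that at least $N$ trials are made and fewer than $\pi N/2$ succeed is at most $\exp(-\pi N/8)$.

**Basic estimates.** Poisson and normal tail bounds, with a union bound, give w.h.p.
$$|m-\ell|=O\big((1+\sqrt\ell)\log n\big),\qquad |S|=O\big(\sqrt{m\log n}\big)$$
for all intervals in $[0,n]$. Hence $m\prec1+\ell$, and $Z$ oscillates by $O_\prec(1+\sqrt\ell)$ on an interval of length $\ell$. Intervals longer than a fixed positive power of $M$ contain observations.

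If $m\ge1$, then $\ell\prec m$ and $m-\ell\prec\sqrt m$. Integration by parts gives $m(\bar u-\operatorname{mid}(I))\prec\ell(1+\sqrt\ell)$, so $\bar u-\operatorname{mid}(I)\prec\sqrt\ell$. Therefore
$$e-\bar z\prec\frac{\sqrt\ell}{M^{3/2}},\qquad w-S\prec\frac{|S|}{\sqrt m}+\left(\frac\ell M\right)^{3/2}.\tag{2}$$
An interval with $M\le\ell\le2M$ has $\Lambda(I)=O(\log n)$, and so
$$\min_C\Lambda(C)=O(nM^{-1}\log n).\tag{3}$$
For an interval with ends $t\le t'$, with $m\ge1$ and $\ell\le4M\log n$, and for any subdivision as in Lemma 1, (2) gives
$$w-S\prec1,\qquad w-(Z(t')-Z(t))\prec1,\qquad\Lambda(I)\prec1,\qquad D\prec J.\tag{4}$$
The last bound uses the additivity of $S$.

**Cells and runs.** Fix a $\kappa$-optimal categorization. All estimates below hold simultaneously for all choices of it. Call its categories *cells* and their ends *cuts*. Let $g$ be the continuous function that equals $Z$ at the cuts and is linear between them.

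A cell of length $\ell\ge M$ could be divided into pieces with lengths in $[M,2M]$. Hence $\ell^3/M^3=O(\ell M^{-1}\log n)$, and every cell has length at most $M\log n$.

A *run* is a union of consecutive cells with total length at most $4M\log n$. Its values $J,F,D,G$ refer to its subdivision into cells. Merging a run is not an improvement, so (1) and (4) give
$$F+\kappa(J-1)\le2eD+G,\qquad\sum\ell_ie_i^2\prec1,\qquad F\prec1.\tag{5}$$

### 7.2 Upper bounds

**Lemma 2** *Let $1\le r\le\ell$. Let $t_0<\dots<t_j$ lie in a subinterval of $[0,n]$ of length $\ell$, and put $V=\sum_i|Z(t_i)-Z(t_{i-1})|$. These points can be covered by $O_\prec\big((\sqrt\ell+V)/\sqrt r\big)$ intervals of length $r$.*

**Proof of Lemma 2.** Let $1\le r\le r'\le2n$ be powers of two. Take a dyadic interval $Q$ of length $r'$ and an interval of values of length $\sqrt r$. I claim that $Z$ enters this value interval on $O_\prec(\sqrt{r'/r})$ dyadic subintervals of $Q$ of length $r$.

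Fix $\eta>0$. At the left end of each such subinterval, $Z$ is within $M^\eta\sqrt r$ of one integer $h\in[-n,n]$. The Berry–Esseen theorem gives
$$\sup_x\Pr\big(|Z(ir)-x|\le M^\eta\sqrt r\big)=O(M^\eta/\sqrt i).$$
From any starting value, the expected number of such left ends is thus at most some $B=O(M^\eta\sqrt{r'/r})$. By Markov's inequality and the strong Markov property, the number exceeds $(2B+1)i$ with probability at most $2^{-i}$. Taking $i=\lceil\log^2n\rceil$ and a union bound over $r,r',Q,h$ proves the claim.

Let $N_r$ count the dyadic intervals of length $r$ that contain one of the points. The values $Z(t_i)$ with $t_i\in Q$ span a range $V_Q$, and $\sum_QV_Q\le V$. Cover that range by at most $1+V_Q/\sqrt r$ value intervals and sum over the occupied $Q$. This gives
$$\sqrt r\,N_r\prec\sqrt{r'}\,N_{r'}+\sqrt{r'/r}\;V.$$
Start from $r'\in[\ell,2\ell)$, where $N_{r'}\le2$. Descend to the required scale in a fixed number $i$ of steps, each with ratio $O(n^{1/i})$. We obtain $\sqrt rN_r\prec n^{1/i}(\sqrt\ell+V)$, and $i$ is arbitrary. ■

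For the cuts of a run, (4), (5) and the Cauchy–Schwarz inequality give
$$V\prec J+\sum\ell_i|e_i|\prec J+\sqrt\ell.\tag{6}$$

**Lemma 3** *Every run satisfies $J\prec1+\ell^{1/2}M^{-1/8}+(\ell^2F)^{1/5}$. In particular $J\prec1+\ell^{2/5}$.*

**Proof of Lemma 3.** Fix $\eta\in(0,1/12)$.

(i) I first show that there is an integer $K_1$ such that w.h.p., for no real $s$ and no $\nu\in[M^{-1/4},1]$, there are $K_1$ consecutive cells that all satisfy
$$m_i\le M^{-\eta}/\nu\qquad\text{and}\qquad\ell_i(e_i-s)^2\le\nu^2.\tag{7}$$

Call a cell *thin* if $\ell_i<M^{-\eta}$. For a large fixed $K_0$, w.h.p. no interval of length $K_0M^{-\eta}$ contains $K_0$ observations, since this has probability $O(nM^{-\eta(K_0-1)})$. Every string of consecutive thin cells then holds fewer than $K_0$ observations. So among $K_0j$ consecutive cells there are $j$ that are not thin, with fewer than $K_0$ observations between successive ones.

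A cell that is not thin has $m_i\prec M^\eta\ell_i$. Suppose it satisfies (7). Round $s$ to a multiple of $1/n$, and round $\nu$ up to a power of two. By (2), the rounded values satisfy $|s|\le n$ and
$$\sqrt{m_i}\,|\bar z_i-s|\le M^{2\eta/3}\nu,\qquad m_i\le2M^{-\eta}/\nu .$$
Given $s$, $\nu$, $m_i$ and the index of the first observation, the first inequality has probability at most $M^{2\eta/3}\nu$. The sum of this bound over $m_i$ is at most $2M^{-\eta/3}$. Disjoint strings of marks are independent. The probability of finding $K_0j$ consecutive cells that satisfy (7) is therefore at most
$$O(1/n)+O(n^3\log n)\,\big(2K_0M^{-\eta/3}\big)^j .$$
This is $O(1/n)$ for a large fixed $j$. Put $K_1=K_0j$.

(ii) Take a run with $J\ge4K_1$. Put $s=e$ and $\nu^2=\max\{M^{-1/2},4K_1F/J\}$. If $\nu>M^{-3\eta}$, then $J=4K_1F/\nu^2\prec M^{6\eta}$.

Otherwise, form $\lfloor J/K_1\rfloor$ disjoint strings of $K_1$ consecutive cells. At most $J/(4K_1)$ cells violate the second inequality in (7). By (i), at least $J/(2K_1)$ cells violate the first. These cells have length at least $r=M^{-2\eta}/\nu\ge M^\eta$. Lemma 2 and (6), applied to their left ends, give $J\prec(\sqrt\ell+J)/\sqrt r$. Since $r\ge M^\eta$, it follows that
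$$J\prec\sqrt{\ell/r}=M^\eta\sqrt{\ell\nu}.$$
Depending on which term defines $\nu$, either $J\prec M^\eta\ell^{1/2}M^{-1/8}$ or $J^5\prec M^{4\eta}\ell^2F$. As $\eta$ is arbitrary, the first claim follows. The second uses $F\prec1$ and $\ell\prec M$. ■

By Lemma 3 and (6), the cuts in any interval of length $M$ have $V\prec\sqrt M$. Lemma 2 now shows that, for $1\le r\le M$,
$$\text{all cuts can be covered by }O_\prec\big(n/\sqrt{Mr}\big)\text{ intervals of length }r.\tag{8}$$

Fix exponents $b<b'<1$ as follows. For low cost let $b=0.85$ and $b'=0.9$. For high cost take any pair with $b>1-a/3$. Put $\lambda=M^b$. In both cases $(\lambda/M)^3$ exceeds $\kappa+M^{-1/2}$ by a positive power of $M$. Write $E(R)=\sqrt M\,e(R)$.

**Lemma 4** *Let $R$ be a run of length at least $\lambda$ (low cost) or at least $1$ (high cost). Then $E(R)\prec1$. If $R'\supseteq R$ is a run of length $\ell'$, then w.h.p., uniformly,*
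$$|E(R)-E(R')|\le3\ell'/M+o(1).$$

**Proof of Lemma 4.** Primes refer to $R'$. Choose $\zeta>0$ with $3\zeta<0.01$ (low cost) or $3\zeta<1/2-a$ (high cost).

(i) Suppose first that $R'$ consists of one cell together with a run that contains $R$ and has length at most $2\ell$. Suppose also that $|E'|\le M^\zeta$. Then $G'\le\ell'^2\ell/(2M^3)$.

For low cost, Lemma 3 gives $J'\prec\ell^{2/5}\le\ell M^{-0.51}$. For high cost, $e'D'=o(\kappa J')$ and $J'\ge2$, so (5) gives $J'\le4G'/\kappa\prec\ell M^{a-1}$. In both cases (4) yields $|D|,|D'|\le\ell M^{-1/2-2\zeta}$.

Summing over the cells of $R$, we have $\sum\ell_i(e_i-e')=\ell(e-e')-D$. By Cauchy–Schwarz, $|e-e'|\le|D|/\ell+\sqrt{F'/\ell}$. Inserting $F'\le G'+2|e'D'|$ gives
$$|E-E'|\le\ell'/M+M^{-\zeta}(2+|E'|).\tag{9}$$

(ii) For general $R\subset R'$, form a chain of runs from $R$ to $R'$. At each step, add adjacent cells of $R'$ one at a time until the length has more than doubled or $R'$ is reached. Each step has the form considered in (i). There are $O(\log n)$ steps, and the lengths sum to at most $3\ell'$.

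If $\ell'\ge M$, then $E'\prec1$ by (4). Applying (9) down the chain keeps all the values $E$ uniformly $O_\prec(1)$, which also verifies the condition $|E'|\le M^\zeta$ at each step. Every run lies in a run of length at least $M$, so the first claim follows. Summing (9) along the chain then gives the second. ■

**Proof of the upper bound in Proposition 1(a), and of 1(c).** Consider a run of length at most $M^{0.94}$. If it is shorter than $\lambda$, Lemma 3 gives $J\prec M^{0.34}$. Otherwise (4), (5) and Lemma 4 give $F\prec JM^{-1/2}+M^{-0.18}$. Lemma 3 then gives
$$J\prec M^{0.345}+J^{1/5}M^{0.276}+M^{0.34}.$$
In either case $J\prec M^{0.345}$.

By (8), the cuts are covered by $O_\prec(nM^{-0.97})$ intervals of length $M^{0.94}$. The cells whose left ends lie in one such interval, apart from the last of them, form a run of at most that length. Hence $|C|\prec nM^{-0.97+0.345}=nM^{-5/8}$.

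By (8) again, the cells with lengths in $[r,2r)$ have total length $O_\prec(n\sqrt{r/M})$. The cells shorter than $1$ have total length at most $|C|$. So the cells shorter than $M^{1-\varepsilon}$ have total length $o(n)$. There are at most $nM^{-1+\varepsilon}$ other cells, which proves (c). ■

**Proof of the upper bound in Proposition 2(a), and of 2(b).** By Lemma 4, a run of length at least $1$ has $eD=o(\kappa J)$. If it has $J\ge2$, then (5) implies $G\ge\kappa/2$.

A run of length at most $r=M\kappa^{1/3}$ has $G\le\kappa/12$. It is therefore a single cell or shorter than $1$, so $J\prec1$. By (8), $|C|\prec n/\sqrt{Mr}\prec nM^{-1+a/6}$.

For (b), assume $\varepsilon<1/2$ and suppose that a cell is shorter than $r=M^{1-a-\varepsilon}$. Add adjacent cells until the length first reaches $r$. The resulting run has $J\ge2$ and $G\prec r/M$, which contradicts $G\ge\kappa/2$. ■

### 7.3 Lower bounds

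The first task is to show that the optimal polygon $g$ meets the walk at many well-separated places.

**Lemma 5** *W.h.p., if $t$ lies in a cell at distances $\ell_1,\ell_2\ge\lambda$ from its ends, then*
$$|Z(t)-g(t)|\ge\frac{\ell_1\ell_2}{4M^{3/2}}.$$
*In particular, if $Z-g$ changes sign on an interval, there is a cut within $\lambda$ of that interval.*

**Proof of Lemma 5.** Splitting the cell at $t$ is not an improvement, so $F\ge G-\kappa-2|eD|$ for this split. Here $G=\ell\ell_1\ell_2/(4M^3)\ge\lambda^3/(2M^3)$, and $eD\prec M^{-1/2}$ by Lemma 4. Hence $F\ge G/2$.

By (4), $|w_i-\ell_ie|=|Z(t)-g(t)|+O_\prec(1)$ for both parts. Thus
$$\big(|Z(t)-g(t)|+O_\prec(1)\big)^2\,\frac{\ell}{\ell_1\ell_2}\ge\frac{\ell\ell_1\ell_2}{8M^3}.$$
Since $\ell_1\ell_2/M^{3/2}\ge M^{1/6}$, the first claim follows. The second follows because the jumps of $Z$ are $O_\prec(1)$. ■

Fix $\varepsilon\in(0,0.005]$. We shall choose a large multiple $K$ of ten, and then a small $\tau>0$, both independent of $n$. Put $L_j=\tau MK^{-j}$, and let $p$ be the largest $j$ with $L_j\ge M^{b'}$. A *block of depth $j$* is an interval of length $L_j$. Its *children* are its $K$ equal parts.

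All blocks of depth $p$ are *good*. A block $[t,t+L]$ of smaller depth is *good* if both of the following hold.

- **(G1)** On each of its first and last fifths, $Z-Z(t)$ takes values above $3\sqrt L$ and below $-3\sqrt L$.
- **(G2)** For every $h$ with $|h-Z(t)|\le2\sqrt L$, at least $K^{1/2-\varepsilon}$ good children in the middle fifth have a left end $t'$ with $|Z(t')-h|\le\sqrt{L/K}$.

Goodness depends only on the increments of $Z$ within the block.

**Lemma 6** *There is an absolute constant $\pi_0>0$ such that, if $K$ is large enough, then for every $\tau$ and all large $n$ each given block is good with probability at least $\pi_0$.*

**Proof of Lemma 6.** Rescale the block by $X(r)=(Z(t+rL)-Z(t))/\sqrt L$.

Brownian local time is continuous in the level. By the first Ray–Knight theorem, when the motion first reaches a given level, its local time is positive at all levels strictly between that one and the starting point (Revuz and Yor (1999), Chapters VI and XI). With positive probability a Brownian path satisfies (G1), lies below $-4$ at time $2/5$ and lies above $4$ at time $1/2$. So for some $c_0,\pi_0>0$, with probability at least $3\pi_0$, it satisfies (G1) and its local time during $[2/5,1/2]$ exceeds $c_0$ throughout $[-3,3]$.

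Put $d=K^{-1/2}/4$. Let $A$ be the event that (G1) holds and that, for each $h\in d\mathbb Z\cap[-2,2]$, the process $X$ spends more than $c_0d$ units of time in $(h-d,h+d)$ during $[2/5,1/2]$. These conditions are open. By Donsker's theorem, $\Pr(A)\ge2\pi_0$ for large $n$, uniformly in the depth.

Now argue by induction upwards from depth $p$. Fix a grid value $h$ and a parity. Make a trial at each child of that parity, inside $[2/5,1/2]$, in which $X$ enters $(h-d,h+d)$. The trial succeeds if $|X-h|\le3d$ at the end of this child and the next child is good. By the strong Markov property at the entrance time, it succeeds with conditional probability at least $\pi_0/4$ for large $n$. Here I use that a standard normal variable lies in $[-1/2,1/2]$ with probability above $1/4$.

On $A$, for each $h$, one parity gives at least $c_0\sqrt K/8$ trials. By the trials bound, outside an event of probability $O(\sqrt K)\exp(-c\sqrt K)$, every grid value then has at least $\pi_0c_0\sqrt K/64$ successes. For large $K$ this number exceeds $K^{1/2-\varepsilon}$, and the exceptional probability is below $\pi_0$. Every point of $[-2,2]$ is within $d$ of the grid, so (G2) follows. ■

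A *window* is an interval $[t_0-2M\log n,\,t_0+2M\log n]\subset[0,n]$. On it define
$$X(r)=\frac{Z(t_0+rM)-Z(t_0)}{\sqrt M}-10r .$$
The window is *favorable* if the following hold.

- **(W1)** $|X(r)|\le10^{-4}(1+r^2)$ throughout the window.
- **(W2)** $|X(r)|\le\tau^2$ for $r\in[-1,1]\setminus(0,2\tau)$.
- **(W3)** The *root* block $[t_0,t_0+\tau M]$ is good.

For small fixed $\tau$ the probability of this event is bounded away from zero. Indeed, with probability at least $\pi_0/2$ the root is good and $|X|\le10^{-4}/2$ on $[0,\tau]$. Fix a large constant $H$. Consider the piecewise linear path that vanishes on $[-H,0]\cup[2\tau,H]$ and joins $X(\tau)$ to $0$ on $[\tau,2\tau]$. By Donsker's theorem and the full support of Wiener measure, $X$ stays within $\tau^2$ of this path with conditional probability at least $c$. Beyond $\pm H$, condition (W1) then holds with conditional probability at least $1/2$, by Kolmogorov's maximal inequality on dyadic ranges.

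Disjoint windows are independent. So in a fixed packing of $[0,n]$ by windows, w.h.p. at least $cn/(M\log n)$ are favorable.

In a favorable window, call the root or one of its descendants *active* if it is good and $|g(t)-Z(t)|\le2\sqrt L$, where $t$ is its left end and $L$ is its length.

**Lemma 7** *If $\tau$ is small enough, then w.h.p. the following hold in every favorable window.*

***(a)*** *There is a run $R^*\supset[t_0-M/2,t_0+M/2]$ such that every run in $R^*$ of length at least $\lambda$ has $5\le E\le15$. For $t,t'\in R^*$,*
$$|g(t)-g(t')|\le15|t-t'|/\sqrt M+O_\prec(\sqrt\lambda).\tag{10}$$

***(b)*** *The root is active. For $j<i\le p$, each active block of depth $j$ has at least $(L_j/L_i)^{1/2-\varepsilon}$ active descendants of depth $i$ in its middle fifth.*

***(c)*** *Each active block of depth less than $p$ has a cut within $\lambda$ of its first fifth, and a cut within $\lambda$ of its last fifth.*

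**Proof of Lemma 7.** (a) Let $|r|\le1$. Suppose the cell containing $t_0+rM$ extends $r_1M$ to the left of this point and $r_2M$ to the right. The cell lies inside the window. If both distances are at least $\lambda$, then Lemma 5 and (W1) give
$$r_1r_2/4\le10^{-4}(4+r_1r_2).$$
So in every case $\min\{r_1,r_2\}<0.05$. Taking $r=\pm3/4$ gives two cuts, and we let $R^*$ be a run between them. Its length is between $1.4M$ and $1.6M$, and $E(R^*)=10+O(\tau^2)+o(1)$ by (4) and (W2). Lemma 4 gives the bounds on $E$.

For (10), decompose $[t,t']$ into a run and parts of at most two cells. Use the bound on $E$ where the run or cell has length at least $\lambda$, and the bound on the oscillation of $Z$ otherwise.

(b) Consider the rival subdivision of $R^*$ at the points $t_0+2i\tau M$, $i\in\mathbb Z$, omitting those within $\tau M$ of the ends. Its pieces have lengths between $\tau M$ and $3\tau M$. By (W2), each has $E=10+O(\tau)+o(1)$. Hence, for large $n$, both $F$ and $\sum\ell_i^3/M^3$ are $O(\tau^2)$ for the rival, with absolute constants. The cost of its categories is $o(1)$. By (4) and Lemma 3, $eD\prec M^{-1/10}$ for both the rival and the optimal subdivision. Optimality and (1) thus give $F(R^*)=O(\tau^2)$.

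Let $t^*$ be the left end of $R^*$. For every cut $t$ in $R^*$, (4), Lemma 3 and Cauchy–Schwarz give
$$Z(t)-Z(t^*)=e(R^*)(t-t^*)+O(\tau\sqrt M)+O_\prec(M^{2/5}).$$
So $X=O(\tau)$ at all these cuts. By interpolation, $|g(t_0)-Z(t_0)|=O(\tau\sqrt M)$. This is at most $2\sqrt{\tau M}$ for small $\tau$, so the root is active.

Take $\tau\le1/(900K)$. By (10), $g$ oscillates by at most $\sqrt{L_{j+1}}$ on a block of depth $j<p$. Apply (G2) to an active block with $h=g(t)$. The $K^{1/2-\varepsilon}$ children that it supplies are then active. Iterating proves (b).

(c) On an active block $[t,t+L]$ of depth less than $p$, we have $|g-Z(t)|\le3\sqrt L$. By (G1), $Z-g$ changes sign on the first fifth and on the last fifth. Apply Lemma 5. ■

**Proof of the lower bound in Proposition 2(a).** A favorable window has at least $cM^{(1-b')(1/2-\varepsilon)}$ active blocks of depth $p-1$. Each has a cut within distance $\lambda$, and a cut serves at most two of them. Multiply by the number of favorable windows. The bound follows because $b'$ can be taken arbitrarily close to $1-a/3$, and $\varepsilon$ arbitrarily small. ■

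From now on the cost is low, so $M^{0.9}\le L_p<KM^{0.9}$. Put $N=\lceil M^{0.325-2\varepsilon}\rceil$. Let $\phi$ be an affine function with slope $s$, where $|s|\le16/\sqrt M$. A *ladder* for $\phi$ is a sequence of observations $u_0<\dots<u_N$, all with marks at least $1$, such that $|Z(u_0)-\phi(u_0)|\le N$ and, for $1\le i\le N$,
$$u_i-u_{i-1}\ge M^{1/4},\qquad\big|Z(u_i-)-Z(u_{i-1})-s(u_i-u_{i-1})\big|\le M^{-1/8-\varepsilon}.\tag{11}$$
These are observations that can be set aside at little loss of precision.

**Lemma 8** *Fix $\phi$ and $t$. Given the process up to $t$, if $|Z(t)-\phi(t)|\le4\sqrt{L_p}$, then $(t,t+L_p)$ contains a ladder for $\phi$ with probability at least $c$, for all large $n$.*

**Proof of Lemma 8.** Put $\gamma=M^{-1/8-3\varepsilon/2}$, and $Y(i)=Z(i)-si$ for integers $i$. Given that $[0,i]$ contains $m\ge1$ observations, $Y(i)$ is normal with mean $-si$ and variance $m$. For $1\le i\le M$ we have $|si|\le16\sqrt i$, and hence
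$$\Pr(|Y(i)|\le\gamma/2)\ge\frac{c\gamma}{\sqrt i},\qquad\Pr(|Y(i)|\le\gamma)\le\exp(-i)+O\Big(\frac{\gamma}{\sqrt i}\Big).\tag{12}$$

(i) Let $T$ be the least integer $i\ge M^{1/4}$ with $|Y(i)|\le\gamma$. Fix an integer $j\le M$. Call $i\in\{1,\dots,j\}$ *final* if $|Y(i)|\le\gamma/2$ and $|Y(i+i')-Y(i)|>\gamma$ for all integers $i'\in[M^{1/4},j]$. By (12), the expected number of final times is at least $c\gamma\sqrt j\,\Pr(T>j)$.

Any two final times are less than $M^{1/4}$ apart. After a visit to $[-\gamma/2,\gamma/2]$, the probability of another visit within $M^{1/4}$ steps is at most
$$\sum_{i\ge1}\exp(-i)+O(\gamma M^{1/8})\le0.6 .$$
So there are more than $r$ final times with probability at most $j\,(0.6)^r$, and their expected number is $O(\log n)$. Consequently $\Pr(T>j)=O(\log n/(\gamma\sqrt j))$, and
$$\mathbb E\min\{T,L_p\}=O\big(\gamma^{-1}\sqrt{L_p}\log n\big).\tag{13}$$

(ii) Wait for the first integer time after $t$ at which $|Z-\phi|\le M^{0.1}$. With probability at least $c$ this comes before $t+L_p/2$. Indeed, $\phi$ moves by $o(\sqrt{L_p})$ during this time, so Donsker's theorem gives a sign change of $Z-\phi$ with probability at least $c$, and unit increments are $O_\prec(1)$.

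From that time on, proceed in rounds. A round starting at the integer $i$ is *lucky* if $(i,i+1]$ contains exactly one observation and its mark is at least $1$. Put $i'=i+1$ if the round is lucky and $i'=i$ otherwise. The round ends, and the next one starts, at the first integer $i''\ge i'+M^{1/4}$ with $|Y(i'')-Y(i')|\le\gamma$.

As long as they end, the rounds are independent and identically distributed, and each is lucky with a fixed positive probability. A round lasts more than $j$ with probability at most $2\Pr(T>j-1)$. By (13) and Markov's inequality, the first $(N+1)\lceil\log^2n\rceil$ rounds take less than $L_p/2$, except with probability
$$O\left(\frac{N\log^3n}{\gamma\sqrt{L_p}}\right)=o(1).$$
Except with probability $o(1)$, every $\lceil\log^2n\rceil$ consecutive rounds among these include a lucky one, and the first lucky mark is at most $N/2$. The observations of the first $N+1$ lucky rounds then form a ladder, because the error in (11) is at most $\gamma\lceil\log^2n\rceil+2|s|$. ■

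**Proof of Proposition 1(b) and of the lower bound in 1(a).** Let $q$ be the largest $j$ with $L_j\ge M^{0.94}$.

(i) Consider the lines $\phi$ with integer intercept in $[-2n,2n]$ and slope in $n^{-2}\mathbb Z$, of absolute value at most $16/\sqrt M$. There are polynomially many of them. By Lemma 8, the trials bound and a union bound, w.h.p. the following holds for every such line and every depth-$q$ descendant of a root. If at least $M^{0.02-\varepsilon}$ depth-$p$ descendants in its middle fifth have $|Z-\phi|\le4\sqrt{L_p}$ at their left ends, then at least $cM^{0.02-\varepsilon}$ of them contain ladders for $\phi$.

(ii) Take an active block of depth $q$. Let $R$ be a run between the two cuts supplied by Lemma 7(c), and let $t^-$ be its left end. Then $R\subset R^*$, its length is at most $2L_q$, and it extends at least $L_q/6$ beyond the middle fifth on each side. By Lemma 7(a), its value $e$ lies in $[5/\sqrt M,15/\sqrt M]$.

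Choose a line $\phi$ from (i) with $|s-e|\le n^{-2}$ that is within $2$ of $Z(t^-)+e(t-t^-)$ on $R$. By (10), on $R$,
$$|g-\phi|=O(M^{0.44})+O_\prec(M^{0.425})=o\big(\sqrt{L_p}\big).$$
The block has at least $M^{0.02-\varepsilon}$ active descendants of depth $p$ in its middle fifth, so (i) applies. Choose one ladder in every second block that contains one. The chosen ladders are at least $L_p$ apart, and the total number $P$ of observations on them satisfies
$$P\ge cM^{0.345-3\varepsilon}\ge cM^{0.33}.$$

(iii) Form a rival subdivision of $R$ that consists of these $P$ single points and the $P+1$ intervals between them. Primes refer to this subdivision. For each of the $P+1$ intervals put $\Delta=S-e\ell$, where $e$ remains the value for $R$.

Within a ladder, (11) gives $\ell\ge M^{1/4}$ and $|\Delta|\le2M^{-1/8-\varepsilon}$. There are at most $2P/N$ other intervals. They have $\ell\ge M^{0.9}$, and they have $\Delta\prec N$ because $Z-\phi\prec N$ at their ends. In particular all $P+1$ intervals contain observations, so the rival is feasible. For each of them, (2) gives
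$$w-S\prec\sqrt{\ell/M}+|\Delta|/\sqrt\ell\prec M^{-0.03},\qquad\frac{(w-e\ell)^2}{\ell}\prec\frac{\Delta^2}{\ell}+\frac1M .$$
Single points have $\ell=w=0$. Therefore
$$F'\prec PM^{-1/2-2\varepsilon}+PNM^{-0.9}\prec PM^{-1/2-2\varepsilon}.$$
Moreover, $D'$ equals the sum of the $P$ marks set aside, up to $O_\prec(1+PM^{-0.03})$. Hence $D'\ge P/2$.

(iv) The rival is not an improvement on the cells of $R$. By (1), and since $F,G'\ge0$,
$$2eD\ge2eD'-F'-G-\kappa(2P+1).$$
Here $G=O(M^{-0.18})$. Each of the last three terms is $o(P/\sqrt M)$, while $e\ge5/\sqrt M$. Thus the optimal subdivision has $D\ge P/4$.

On the other hand, $D=\sum_i(S_i-w_i)+O_\prec(1)$, where the sum is over the cells of $R$. A cell with $\ell_i\ge M^{-1/4}$ has $m_i\prec M^{1/4}\ell_i$. By (2), (5) and Lemma 3, such cells contribute at most
$$O_\prec\Big(1+M^{1/8}\sum_i\sqrt{\ell_i}\,|e_i|\Big)=O_\prec\big(M^{1/8}\sqrt J\big)=O_\prec(M^{0.313})=o(P).$$
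Every other cell contributes $O_\prec(1)$. So $R$ contains at least $M^{0.345-4\varepsilon}$ cells shorter than $M^{-1/4}$.

(v) A favorable window has at least $M^{0.03-\varepsilon}$ active blocks of depth $q$, and a cell belongs to at most two of the corresponding runs. The number of cells shorter than $M^{-1/4}$ is therefore at least
$$\frac{cn}{M\log n}\,M^{0.03-\varepsilon}\,M^{0.345-4\varepsilon}\ge nM^{-5/8-6\varepsilon}.$$
As $\varepsilon$ is arbitrary, this proves (b), and with it the lower bound in (a). ■

### 7.4 Corollaries

**Proof of Corollary 1.** Let $\kappa=M^{-1/2-\varepsilon/4}$, and let $C_\kappa$ be $\kappa$-optimal. By Proposition 1, $|C_\kappa|\ge nM^{-5/8-\varepsilon/4}$ with probability tending to one. If $|C|\le nM^{-5/8-\varepsilon}$, then
$$\Lambda(C)-\min_{C'}\Lambda(C')\ge\Lambda(C)-\Lambda(C_\kappa)\ge\kappa\big(|C_\kappa|-|C|\big)\ge\tfrac12nM^{-9/8-\varepsilon/2}.$$
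Comparison with (3) gives the result. ■

**Proof of Corollary 2.** The cost corresponds to $\kappa=n^{1-\theta}/\sigma^2=M^{-a+o(1)}$, with $a=3(\theta-1)/2$. If $\theta>4/3$, Proposition 1 gives the exponent $1-\frac23\cdot\frac58=\frac7{12}$. If $1<\theta<4/3$, Proposition 2 gives the exponent $\frac13+\frac a9=\frac{1+\theta}6$. ■
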